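# Preserving the Rank and Avoidable Rows of a Tutte Matrix with Seven Integers

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider a matrix $S$ some of whose entries are indeterminates. An *evaluation* $\tilde S$ of $S$ is obtained by giving each indeterminate a value. A row is *avoidable* if some row-basis omits it, and $D_r(S)$ denotes the set of avoidable rows. We call $\tilde S$ *faithful* if $rank(\tilde S)=rank(S)$ and $D_r(\tilde S)=D_r(S)$. How many different values does a faithful evaluation need?

Our main result is that, over the rationals, the same seven integers suffice for every submatrix of every Tutte matrix. The perturbation methods of Geelen [8,9] and Berdan [3] use a number of values that is linear in the number of rows. We also show that a whole Tutte matrix of order $n$ has a faithful evaluation over every field with more than $3\log_2 n$ elements.

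Let $G=(V,E)$ be a simple graph with a fixed orientation of its edges. Its *Tutte matrix* $T$ has $t_{uv}=z_e$ and $t_{vu}=-z_e$ for each edge $e=(u,v)$, where the $z_e$ are independent indeterminates. All other entries are zero. We write $T[R,C]$ for the submatrix with rows $R$ and columns $C$, and $T[X]$ for $T[X,X]$.

$$T=\begin{pmatrix}0&z_{12}&0&-z_{41}&z_{15}\\-z_{12}&0&z_{23}&0&z_{25}\\0&-z_{23}&0&z_{34}&0\\z_{41}&0&-z_{34}&0&0\\-z_{15}&-z_{25}&0&0&0\end{pmatrix}\tag{1}$$

The matrix in (1) has rank four and all of its rows are avoidable. Setting every indeterminate to 1 keeps the rank at four. However, rows 1 and 3 then have the same sum as rows 2 and 4, so row 5 is no longer avoidable. This evaluation is not faithful.

The rank of $T$ is twice the size of a maximum matching [17]. The set $D_r(T)$ consists of the vertices missed by some maximum matching, so a faithful evaluation determines the Gallai-Edmonds decomposition of $G$. The values 0 and 1 are enough to preserve the rank alone. To preserve the avoidable rows we must keep one minor non-zero for each such row, and these minors share their indeterminates.

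Faithful evaluations are the maximal elements of the order in which the algorithms of [3,8,9] make progress. They are also used in the randomized algorithm of Cheriyan [5] and in the recent catalytic logspace algorithm of Chakraborty et al. [4]. Both of these draw from polynomially many values. Fixing one indeterminate at a time gives the following bound; see [3, Lemma 4.2].

**Theorem 1.1** *Every $R\times C$ submatrix of a Tutte matrix has a faithful evaluation over $\mathbb Q$ with values in $\{1,2,\ldots,2|R|+3\}$.* ■

We know of no earlier sublinear bound. The general theory of simultaneous matrix completion likewise asks for more field elements than there are matrices [10], and that problem becomes NP-hard over smaller fields [11]. For the Tutte matrix much more is true.

**Theorem 1.2** *Every submatrix of a Tutte matrix has a faithful evaluation over $\mathbb Q$ with values in $\{1,7,14,21,28,35,42\}$. It also has one with values in $\{1,\pm7,\pm14,\pm21\}$.*

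Submatrices of the Tutte matrix include the bipartite matching matrices and the path-matching matrices of Cunningham and Geelen [6]. With a larger constant we can treat their rows and columns together.

**Theorem 1.3** *Every submatrix of a Tutte matrix has an evaluation over $\mathbb Q$ with values in $\{1,2,\ldots,77^2\}$ that preserves its rank, its avoidable rows and its avoidable columns.*

In [3] the arithmetic is carried out in a prime field of linear size. Theorem 1.2 does not reduce the size of that field, since a non-zero integer minor may vanish modulo a prime. A separate argument gives the next result.

**Theorem 1.4** *Let $G$ be a graph on $n\ge2$ vertices and let $\mathbb F$ be a field. Suppose that $|\mathbb F|>3\log_2 n$, or that $G$ is planar and $|\mathbb F|\ge8$. Then the Tutte matrix of $G$ has a faithful evaluation over $\mathbb F$ in which every value is non-zero.*

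The proofs of these theorems use nowhere-zero flows. Over a given field, the problem in fact contains the nowhere-zero flow problem.

**Theorem 1.5** *Every connected bridgeless graph $H$ has a subdivision $G$, constructible in polynomial time, with the following property. For each field $\mathbb F$, the Tutte matrix of $G$ has a faithful evaluation over $\mathbb F$ if and only if $H$ has a nowhere-zero flow over $\mathbb F$.*

Taking $H$ to be the Petersen graph shows that the fields of order 2, 3 and 4 do not always suffice. Taking $H$ cubic shows that the existence question over $\mathbb F_4$ is NP-complete, because nowhere-zero $\mathbb F_4$-flows are then 3-edge-colourings [12]. If $\mathbb F_5$ always suffices, then Tutte's 5-flow conjecture [18] holds. Our last result limits how far Theorem 1.2 can be extended. Two avoidable rows form a *series-pair* if deleting both lowers the rank.

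**Theorem 1.6** *The following hold over the reals.*

*i) Some Tutte matrix of order 13 has no faithful evaluation with values in $\{0,1,-1\}$.*

*ii) For any $k\ge1$ real numbers there is a $(k+1)\times k$ mixed matrix $A+X$ such that none of these numbers gives a faithful evaluation. Here $A$ is real and $X$ is zero except for one indeterminate entry.*

*iii) For each $k\ge2$ there is a $(k+2)\times k$ submatrix $S$ of a Tutte matrix such that every faithful evaluation with fewer than $\sqrt k$ values has a series-pair that $S$ does not have.*

We do not determine the least number of values in Theorem 1.2, nor whether a single finite field suffices for all graphs. We also do not claim that the perturbation algorithms can be confined to our seven values, as our evaluation is not found by local search.

Several ingredients come from earlier work. Szegedy and Szegedy [16] related factor-critical graphs to non-degenerate alternating forms in characteristic two, and the full flows of Section 5 are close to their construction. Recording edge weights as powers of a prime is the device of Mulmuley, Vazirani and Vazirani [14]. The minors in Lemma 2.2 are those used by Ardila and Klivans [1] to describe the Bergman complex of a matroid. Symmetric sign matrices whose kernel is spanned by a nowhere-zero vector have been studied as signed nut graphs [2]. Nowhere-zero flows arise as an obstruction in a different representation problem in [7].

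Sections 2 and 3 collect what we need about flows and kernels. Theorems 1.2 and 1.3 are proved in Section 4, Theorem 1.4 in Section 5, and Theorems 1.5 and 1.6 in Section 6.

## 2 Flow Theory

When we speak of flows, graphs may have loops and parallel edges, and every edge has a fixed orientation. A *flow* assigns a value $f_e$ to each edge so that inflow equals outflow at every vertex. It is *nowhere-zero* if no $f_e$ is zero. A *cut* is the set of edges between a set of vertices and its complement. The signed sum of a flow over any cut is zero.

We write $G\backslash Z$ and $G/Z$ for the deletion and contraction of an edge set $Z$. A flow on $G$ restricts to a flow on $G/Z$. Conversely, by uncontracting one edge at a time, every flow on $G/Z$ extends to a flow on $G$. An integer flow extends to an integer flow.

The following theorem is due to Seymour [15].

**Theorem 2.1** *Every bridgeless graph has an integer flow with values in $\{\pm1,\ldots,\pm5\}$.* ■

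Fix a prime $p\ge7$. For a non-zero rational $x$, let $ord(x)$ be the exponent of $p$ in $x$. Call $x$ a *unit* if $ord(x)=0$. Seymour's theorem allows us to prescribe the order of a flow on every edge.

**Lemma 2.2** *Let $\Gamma$ be a graph with an integer $\ell_e$ on each edge. Suppose that in every non-empty cut the minimum of $\ell$ is attained at least twice. Then $\Gamma$ has a nowhere-zero rational flow $f$ with $ord(f_e)=\ell_e$ for every edge $e$.*

**Proof:** For each value $k$ taken by $\ell$, form $\Gamma_k$ by deleting the edges with $\ell_e>k$ and contracting those with $\ell_e<k$. A bridge of $\Gamma_k$ would give a cut of $\Gamma$ having no edge with $\ell_e<k$ and exactly one with $\ell_e=k$. Hence $\Gamma_k$ is bridgeless.

Take a flow on $\Gamma_k$ as in Theorem 2.1. Extend it to an integer flow $f^{(k)}$ on $\Gamma$ that is zero on the deleted edges, and let $f=\sum_k p^kf^{(k)}$. If $\ell_e=k$, then $f^{(j)}_e=0$ for $j<k$, and $p$ does not divide $f^{(k)}_e$. Thus $ord(f_e)=k$. ■

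## 3 Kernels and Path-Matchings

A row $i$ of a matrix $A$ is avoidable exactly when $xA=0$ for some row vector $x$ with $x_i\ne0$. This gives a convenient test.

**Lemma 3.1** *Let $\tilde S$ be an evaluation of $S$ with $rank(\tilde S)\ge rank(S)$. If $x\tilde S=0$ for some $x$ that is non-zero on all of $D_r(S)$, then $\tilde S$ is faithful.*

**Proof:** Rows that are independent in $\tilde S$ are independent in $S$. So the ranks are equal, and each row-basis of $\tilde S$ is a row-basis of $S$. Hence $D_r(\tilde S)\subseteq D_r(S)$. The vector $x$ gives the reverse inclusion. ■

The next lemma is contained in the work of Cunningham and Geelen [6], where the set $M$ is called a perfect path-matching. We include the short proof.

**Lemma 3.2** *Let $T$ be the Tutte matrix of $G=(V,E)$ and let $T[B_r,B_c]$ be non-singular. Then there is a forest $M\subseteq E$ such that setting $z_e=0$ for all $e\notin M$ turns $det(T[B_r,B_c])$ into a monomial with coefficient $\pm1$.*

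**Proof:** A non-zero term of the determinant comes from a bijection $\sigma:B_r\to B_c$ that sends each vertex to a neighbour. The arcs $(i,\sigma(i))$ form vertex-disjoint paths and cycles. The paths run from $B_r\backslash B_c$ to $B_c\backslash B_r$, and the cycles lie in $B_r\cap B_c$. Reversing an odd cycle negates the term, so the terms containing odd cycles cancel. Therefore some $\sigma$ has only even cycles. Let $M$ consist of the edges of its paths and every second edge of each cycle.

When the other indeterminates are zero, the matrix has one block for each component of $M$. An edge $e$ taken from a cycle gives a block with determinant $z_e^2$. A path $v_0,\ldots,v_k$ gives a block with rows $v_0,\ldots,v_{k-1}$ and columns $v_1,\ldots,v_k$. This block is triangular, and its diagonal entries are $\pm z_e$ for the edges $e$ of the path. ■

Now let $S=T[R,C]$ and $D=D_r(S)$. We write $S(z)$ for the evaluation at a vector $z$. We next express the equations $xS(z)=0$ as a flow condition.

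Define a graph $\Gamma$ with vertex set $C\cup\{\infty\}$ and edge set $E$ as follows. Let $e=(u,v)$ be an edge of $G$. Its head in $\Gamma$ is $v$ if $v\in C$ and $u\in D$, and is $\infty$ otherwise. Its tail in $\Gamma$ is $u$ if $u\in C$ and $v\in D$, and is $\infty$ otherwise.

**Lemma 3.3** *Let $x$ be a vector indexed by $R$ whose support is exactly $D$. Put $m_v=x_v$ for $v\in D$ and $m_v=1$ for $v\in V\backslash D$. Then $xS(z)=0$ if and only if*

$$f_e=m_um_vz_e\qquad(e=(u,v)\in E)\tag{2}$$

*is a flow on $\Gamma$.*

**Proof:** Multiply the equation of column $c$ by the non-zero number $m_c$. It becomes $\sum_{i\in D}m_im_ct_{ic}=0$. An edge $(i,c)$ with $i\in D$ contributes $f_e$ to this sum, and an edge $(c,i)$ with $i\in D$ contributes $-f_e$. So the equation is conservation at the vertex $c$ of $\Gamma$. Conservation at $\infty$ follows from conservation at all the other vertices. ■

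## 4 Evaluating a Submatrix with Seven Integers

A nowhere-zero flow on $\Gamma$ gives a kernel vector with the correct support, but it may lower the rank. We protect the rank by making the values outside $M$ divisible by $p$. The matrix of indeterminates tells us which orders the flow must then have, and Lemma 2.2 supplies such a flow. Finally we replace each value by a small one in a suitable congruence class.

### 4.1 A Valuation

Let $S=T[R,C]$, $D$ and $\Gamma$ be as above. Choose a non-singular submatrix $S[B_r,B_c]$ of order $rank(S)$. Let $\Delta(z)$ be its determinant and let $M$ be given by Lemma 3.2. Put $w_e=0$ for $e\in M$ and $w_e=1$ for $e\notin M$.

Whenever $\Delta(z)\ne0$, the matrix $S(z)$ has the same rank as $S$ and has $B_c$ as a column-basis. So for each choice of $y=(y_j:j\in R\backslash B_r)$ there is exactly one $x$ with $xS(z)=0$ and $x_j=y_j$ for all $j\in R\backslash B_r$. By Cramer's rule,

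$$x_i=Q_i(z,y)/\Delta(z)\qquad(i\in R),\tag{3}$$

where each $Q_i$ is a polynomial with integer coefficients that is linear in $y$. Applying this to $S$ itself, we see that $Q_i\ne0$ if and only if $i\in D$.

For a non-zero integer polynomial $Q(z,y)$, substitute $z_e=p^{w_e}s_e$ with new indeterminates $s_e$. Let $val(Q)$ be the least order of a non-zero coefficient of the result, and put $val(0)=+\infty$. Gauss's lemma gives $val(QQ')=val(Q)+val(Q')$, so $val$ extends to rational functions. It also satisfies $val(Q+Q')\ge\min\{val(Q),val(Q')\}$. Consequently, if non-zero rational functions sum to zero, then the least value of $val$ among them is attained at least twice.

Call a rational point $(z,y)$ *admissible* if all the numbers $p^{-w_e}z_e$ and $y_j$ are units. Two admissible points are *congruent* if these units agree modulo $p$.

**Lemma 4.1** *The following hold.*

*i) $val(\Delta)=0$, and $\Delta$ is a unit at every admissible point.*

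*ii) Let $Q$ be a non-zero integer polynomial. If $Q$ takes a value of order $val(Q)$ at an admissible point, then it is non-zero at every congruent point.*

**Proof:** By Lemma 3.2, the substitution $z_e=p^{w_e}s_e$ turns $\Delta$ into a polynomial that is congruent modulo $p$ to a monomial with coefficient $\pm1$. This gives *i)*. The same substitution turns $p^{-val(Q)}Q$ into an integer polynomial in $s$ and $y$. Its value modulo $p$ depends only on $s$ and $y$ modulo $p$, which gives *ii)*. ■

### 4.2 The Main Theorems

We prove a more precise form of Theorem 1.2.

**Theorem 4.2** *Let $S$ be a submatrix of the Tutte matrix of $G=(V,E)$ and let $p\ge7$ be prime. There are a set $M\subseteq E$ and integers $b_e\in\{1,\ldots,p-1\}$, for $e\notin M$, such that $S(\tilde z)$ is faithful over $\mathbb Q$ for every integer vector $\tilde z$ satisfying*

$$\tilde z_e\equiv1 \pmod p\quad(e\in M),\qquad \tilde z_e\equiv pb_e\pmod{p^2}\quad(e\notin M).\tag{4}$$

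**Proof:** We use the notation of Section 4.1. First regard $z$ and $y$ as indeterminates and let $x$ be given by (3). Its support is $D$. Put $a_i=val(x_i)=val(Q_i)$ for $i\in D$, and $a_v=0$ for $v\in V\backslash D$. Note that $a_j=0$ for $j\in R\backslash B_r$, since $x_j=y_j$.

By Lemma 3.3, formula (2) defines a nowhere-zero flow of rational functions on $\Gamma$. On the edge $e=(u,v)$ its valuation is

$$\ell_e=w_e+a_u+a_v.\tag{5}$$

The signed sum of this flow over a cut is zero. Hence the minimum of $\ell$ is attained at least twice in each non-empty cut. By Lemma 2.2 there is a rational flow $f^*$ on $\Gamma$ with $ord(f^*_e)=\ell_e$ for all $e$.

Define $x^*_i=p^{a_i}$ for $i\in D$ and $x^*_i=0$ for $i\in R\backslash D$. For $e=(u,v)$ define $z^*_e=p^{-a_u-a_v}f^*_e$. By Lemma 3.3 and (5),

$$x^*S(z^*)=0,\qquad ord(z^*_e)=w_e\quad(e\in E),\qquad ord(x^*_i)=a_i\quad(i\in D).\tag{6}$$

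For any units $c_v$, $v\in V$, the relations (6) remain true if we replace $z^*_e$ by $c_uc_vz^*_e$ and $x^*_i$ by $x^*_i/c_i$. Now $M$ is a forest and $z^*_e$ is a unit on $M$. Working outwards from a root of each component, we can choose the $c_v$ so that $c_uc_vz^*_e=1$ on $M$. So we may assume that $z^*_e=1$ for all $e\in M$.

Let $y^*$ be the restriction of $x^*$ to $R\backslash B_r$. The point $(z^*,y^*)$ is admissible, so $\Delta(z^*)$ is a unit. Thus (3) applies to $x^*$, and for each $i\in D$,

$$ord(Q_i(z^*,y^*))=ord(x^*_i\,\Delta(z^*))=a_i=val(Q_i).\tag{7}$$

For $e\notin M$, let $b_e\in\{1,\ldots,p-1\}$ be the residue of the unit $z^*_e/p$. If $\tilde z$ satisfies (4), then $(\tilde z,y^*)$ is admissible and congruent to $(z^*,y^*)$. By (7) and Lemma 4.1, we have $\Delta(\tilde z)\ne0$ and $Q_i(\tilde z,y^*)\ne0$ for all $i\in D$. Therefore $S(\tilde z)$ has the rank of $S$, and (3) gives a vector in its left kernel that is non-zero on $D$. By Lemma 3.1, $S(\tilde z)$ is faithful. ■

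**Proof of Theorem 1.2:** Apply Theorem 4.2 with $p=7$, and put $\tilde z_e=1$ on $M$. Each of the sets $\{7,14,\ldots,42\}$ and $\{\pm7,\pm14,\pm21\}$ represents all six non-zero multiples of 7 modulo 49. So either set can be used to satisfy (4) outside $M$. ■

**Proof of Theorem 1.3:** The avoidable columns of $T[R,C]$ are the avoidable rows of $T[C,R]$, and the same holds in every evaluation. Apply Theorem 4.2 to $T[R,C]$ with $p=7$ and to $T[C,R]$ with $p=11$. By the Chinese remainder theorem, both systems (4) can be satisfied with values in $\{1,\ldots,77^2\}$. ■

In the same way, any $k$ submatrices of one Tutte matrix have a common faithful evaluation whose values are positive integers bounded in terms of $k$ alone. The hypothesis $p\ge7$ was used only in Lemma 2.2. Tutte's 5-flow conjecture would allow $p=5$, and hence the values $\{1,\pm5,\pm10\}$.

## 5 Evaluating the Tutte Matrix over a Small Field

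A finite field has no non-trivial valuation, so we need another way to protect the rank. We first treat *factor-critical* graphs, those in which deleting any one vertex leaves a graph with a perfect matching. In Sections 5.1 and 5.2 loops and parallel edges are allowed.

### 5.1 Full Flows

Let $\delta_v$ be the unit vector at $v$ and let $\mathbf 1$ be the all-ones vector. For a graph $G=(V,E)$ and $f\in\mathbb F^E$, define

$$T_G(f)=\sum_{e=(u,v)}f_e(\delta_u\delta_v^T-\delta_v\delta_u^T).\tag{8}$$

For a simple graph this is an evaluation of the Tutte matrix. We use the standard fact that $det(T_G(f)[X])$ is the square of the Pfaffian $Pf(T_G(f)[X])$. The Pfaffian is a signed sum of the products $\prod_{e\in M}f_e$ over the perfect matchings $M$ of $G[X]$.

Observe that $f$ is a flow exactly when $T_G(f)\mathbf 1=0$. Call a flow *full* if $T_G(f)$ has rank $|V|-1$. In that case $\mathbf 1$ spans the kernel, so $V\backslash r$ is both a row-basis and a column-basis for each vertex $r$. Hence, for any fixed $r$, a flow is full if and only if $Pf(T_G(f)[V\backslash r])\ne0$.

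**Lemma 5.1** *A graph with a full flow over some field is factor-critical, connected and bridgeless. Every factor-critical graph has a full flow over $\mathbb Q$.*

**Proof:** If $f$ is full, then the non-zero Pfaffians above show that $G$ is factor-critical. A flow vanishes on any cut with at most one edge. Such a cut between two non-empty sets would put the indicator vectors of both sets in the kernel. So $G$ is connected and bridgeless.

Now let $G$ be factor-critical. Choose $z\in\mathbb Q^E$ so that $T_G(z)[V\backslash r]$ is non-singular for every $r$. As $|V|$ is odd, $T_G(z)$ has a non-zero kernel vector $x$, and by the choice of $z$ no coordinate of $x$ is zero. Put $f_e=x_ux_vz_e$ for $e=(u,v)$. Then $T_G(f)=diag(x)\,T_G(z)\,diag(x)$ has rank $|V|-1$ and has $\mathbf 1$ in its kernel. ■

**Lemma 5.2** *Let $G$ be factor-critical and let $\{e,e'\}$ be a cut of size two. A flow $f$ on $G$, over any field, is full if and only if $f_e\ne0$ and the restriction of $f$ to $G/\{e,e'\}$ is full. In particular, $G/\{e,e'\}$ is factor-critical.*

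**Proof:** Let the sides of the cut be $X$ and $Y$, with $|X|$ odd and $|Y|$ even. Let $e$ join $u\in X$ to $u'\in Y$, and let $e'$ join $v\in X$ to $v'\in Y$. Write $F=T_G(f)$. At most one edge joins the even sets $X\backslash u$ and $Y$, so no perfect matching of $G-u$ uses such an edge. Thus

$$Pf(F[V\backslash u])=\pm Pf(F[X\backslash u])\,Pf(F[Y]).\tag{9}$$

Since $f$ is a flow, $F[Y]\mathbf 1=\pm f_e(\delta_{u'}-\delta_{v'})$. If $u'=v'$, then $F[Y]$ is singular for every flow over every field, and (9) contradicts Lemma 5.1. So $u'\ne v'$.

In $F[Y]$, add all other rows to row $u'$ and all other columns to column $u'$. This preserves the Pfaffian. Row $u'$ now has $\pm f_e$ in position $v'$ and is zero elsewhere. Expanding along this row, (9) becomes

$$Pf(F[V\backslash u])=\pm f_e\,Pf(F[X\backslash u])\,Pf(F[Y\backslash\{u',v'\}]).\tag{10}$$

Next delete from $G/\{e,e'\}$ the vertex containing $u$. The remaining vertices correspond to the even sets $X\backslash u$ and $Y\backslash\{u',v'\}$, and the edges within each set are those of $G$. Every edge between the two sets is incident with $v$, and there are none if $u=v$. Again no perfect matching uses such an edge. So the product of the last two Pfaffians in (10) is non-zero exactly when the restriction of $f$ is full. This proves the first assertion. The second follows from it and Lemma 5.1. ■

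For a cycle $J$, viewed as a set of edges, let $\chi$ be the flow that sends one unit around $J$. Thus $\chi_e=\pm1$ on $J$ and $\chi_e=0$ elsewhere. We say that a flow on $G$ is *full on $G/Z$* if its restriction to $G/Z$ is full.

**Lemma 5.3** *Let $J$ be a cycle of $G$ and let $f$ be a flow on $G$ that is full on $G/Z$. Then $f+t\chi$ is full on $G/Z$ for all but at most $|J|/2$ values of $t$.*

**Proof:** The Pfaffian that tests whether $f+t\chi$ is full on $G/Z$ is a polynomial in $t$, and it is non-zero at $t=0$. A matching of $G/Z$ is also a matching of $G$, so it has at most $|J|/2$ edges in $J$. Hence the polynomial has degree at most $|J|/2$. ■

**Lemma 5.4** *Let $G$ be 3-edge-connected and let $G/Z$ be factor-critical. Every cycle $J$ of $G$ with $J\cap Z=\emptyset$ has an edge $e$ such that $(G/Z)\backslash e$ is factor-critical.*

**Proof:** We work in the space of rational flows on $G$. For distinct $e,e'\in J$, some cycle contains $e$ and avoids $e'$. So the linear function $\chi_ef_e-\chi_{e'}f_{e'}$ is not identically zero on this space. By Lemma 5.1, neither is the Pfaffian that tests whether $f$ is full on $G/Z$. Choose $f$ so that all these polynomials are non-zero.

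The $|J|$ numbers $-\chi_ef_e$, $e\in J$, are then distinct. By Lemma 5.3 there is an edge $e\in J$ such that $f-\chi_ef_e\chi$ is full on $G/Z$. This flow vanishes on $e$, so it gives a full flow on $(G/Z)\backslash e$. Now apply Lemma 5.1. ■

### 5.2 Factor-Critical Graphs

Let $g(G)$ be the least integer $g\ge2$ such that every loopless minor of $G$ with minimum degree at least three has a cycle of length at most $g$. This parameter does not increase when we pass to a minor.

A breadth-first count shows that a loopless graph with minimum degree at least three and girth $\gamma$ has at least $2^{\gamma/2}$ vertices. Hence $g(G)\le2\log_2n$ when $G$ has $n\ge2$ vertices. If $G$ is planar, Euler's formula gives $g(G)\le5$.

**Theorem 5.5** *Let $G=(V,E)$ be connected and bridgeless, and let $\mathbb F$ be a field with $|\mathbb F|>3g(G)/2$. Let $Z,N\subseteq E$, and suppose that $G/Z$ is factor-critical. Then $G$ has a flow over $\mathbb F$ that is full on $G/Z$ and non-zero on every edge of $N$.*

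**Proof:** We use induction on $(|E|,|E\backslash Z|,|N|)$ in lexicographic order. If $E=\emptyset$, then $G$ is a single vertex and the empty flow is full. Otherwise we use the first of the following cases that applies.

**Case I:** $G$ has a loop $e$. Apply induction to $(G\backslash e,Z\backslash e,N\backslash e)$ and put $f_e=1$.

**Case II:** There is an edge $e\in Z\backslash N$. Apply induction to $(G/e,Z\backslash e,N)$ and extend the flow to $G$.

**Case III:** $G$ has a cut $\{e,e'\}$ of size two. Every flow then satisfies $f_e=\pm f_{e'}$. Suppose one of the two edges, say $e$, lies in $Z$. Apply induction to $(G/e,Z\backslash e,(N\backslash e)\cup e')$ and extend the flow to $G$. The extension is non-zero on $e$ because it is non-zero on $e'$.

If neither edge lies in $Z$, then $\{e,e'\}$ is a cut of $G/Z$. By Lemma 5.2 we may apply induction to $(G,Z\cup\{e,e'\},N\cup e)$. By the same lemma, the resulting flow is full on $G/Z$.

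In the remaining cases $G$ is loopless and 3-edge-connected, and $Z\subseteq N$. Choose a cycle $J$ with $|J|\le g(G)$.

**Case IV:** There is an edge $e\in J\cap N$. Let $f$ be given by induction for $(G,Z,N\backslash e)$. At most $|J|$ values of $t$ make $f+t\chi$ vanish on an edge of $J$. By Lemma 5.3, at most $|J|/2$ values prevent it from being full on $G/Z$. Since $|\mathbb F|>3|J|/2$, some $t$ avoids both sets of values, and $f+t\chi$ is the required flow.

**Case V:** $J\cap N=\emptyset$. Then $J\cap Z=\emptyset$, and Lemma 5.4 gives $e\in J$ such that $(G\backslash e)/Z$ is factor-critical. The graph $G\backslash e$ is connected and bridgeless. Apply induction to $(G\backslash e,Z,N)$ and put $f_e=0$. ■

Taking $Z=\emptyset$ and $N=E$ gives the following.

**Corollary 5.6** *A factor-critical graph $G$ has a nowhere-zero full flow over every field with more than $3g(G)/2$ elements.* ■

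### 5.3 General Graphs

Let $G$ be simple and let $D$ be the set of vertices missed by some maximum matching. Over any field, the row-bases of $T$ are the largest sets $B$ with $T[B]$ non-singular. These are the vertex sets of maximum matchings, so $D_r(T)=D$.

Let $D_1,\ldots,D_k$ be the vertex sets of the components of $G[D]$. Let $A$ be the set of vertices outside $D$ with a neighbour in $D$, and let $U=V\backslash(A\cup D)$. The Gallai-Edmonds theorem states the following; see [13, Section 3.2].

**Theorem 5.7** *Each $G[D_i]$ is factor-critical and $G[U]$ has a perfect matching. Every non-empty $X\subseteq A$ has neighbours in more than $|X|$ of the sets $D_i$. A maximum matching misses exactly $k-|A|$ vertices.* ■

We also use a theorem of Lovász; see [13, Section 1.3]. Suppose that every non-empty subset $X$ of one side $A$ of a bipartite graph has more than $|X|$ neighbours. Then the graph contains a forest in which every vertex of $A$ has degree two.

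**Proof of Theorem 1.4:** Either hypothesis gives $|\mathbb F|>3g(G)/2$, which is all we use. In particular $|\mathbb F|\ge4$.

On each $G[D_i]$ take a nowhere-zero full flow, as provided by Corollary 5.6. On $G[U]$ choose non-zero values that make $\tilde T[U]$ non-singular. This is possible because its Pfaffian is a non-zero polynomial of degree at most one in each indeterminate. Give the value 1 to the edges inside $A$ and to those between $A$ and $U$.

It remains to choose, for each $a\in A$, the vector $h_a=(\tilde t_{av})$ indexed by the neighbours $v$ of $a$ in $D$. Let $L_a$ be the space of such vectors whose entries sum to zero. Let $W$ be the matrix with entries

$$W_{ai}=\sum_{v\in D_i}\tilde t_{av}\qquad(a\in A,\ 1\le i\le k).\tag{11}$$

We claim that there are nowhere-zero vectors $h_a\in L_a$ for which $W$ has rank $|A|$.

First allow zero entries. By Theorem 5.7 and Lovász's theorem, we can give each $h_a$ one entry $1$ and one entry $-1$ so that $W$ is the edge-vertex incidence matrix of an oriented forest on $\{1,\ldots,k\}$. Then some minor of $W$ of order $|A|$ is non-zero. This minor is linear in each $h_a$. So the claim follows once we show that each $L_a$ is spanned by its nowhere-zero vectors.

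The vectors in $L_a$ have at least two coordinates and $|\mathbb F|\ge3$, so $L_a$ contains a nowhere-zero vector $h$. Since $|\mathbb F|\ge4$, for any two coordinates $v,v'$ there is a $t\ne0$ such that $h+t(\delta_v-\delta_{v'})$ is nowhere-zero. The vectors $\delta_v-\delta_{v'}$ span $L_a$, and the claim is proved.

With these choices, the indicator vector of $D$ lies in the kernel of $\tilde T$. Now suppose $\tilde Ty=0$. Adding the equations indexed by $D_i$ gives $\sum_aW_{ai}y_a=0$ for each $i$. Hence $y$ vanishes on $A$. The equations indexed by $U$ then show that $y$ vanishes on $U$. Those indexed by $D_i$ show that $y$ has a constant value $c_i$ on $D_i$. Finally, those indexed by $A$ give $Wc=0$.

Thus the kernel of $\tilde T$ has dimension at most $k-|A|$. By Theorem 5.7, $rank(\tilde T)\ge rank(T)$, and by Lemma 3.1, $\tilde T$ is faithful. ■

## 6 Lower Bounds

We finish with the constructions behind Theorems 1.5 and 1.6.

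**Proof of Theorem 1.5:** We may assume that $H$ has an edge. Choose a spanning tree of $H$ with root $r$. Form $G$ by subdividing each tree edge once and every other edge twice. The graph $G$ is simple, and its nowhere-zero flows correspond to those of $H$.

The $|V(H)|-1$ vertices placed on tree edges have all their neighbours in $V(H)$. A perfect matching of $G-r$ must match each of them to the end of its tree edge farther from $r$. It must then use the middle edge of each twice-subdivided edge. So $G-r$ has exactly one perfect matching, and every nowhere-zero flow on $G$ is full. By Theorem 2.1 and Lemma 5.1, $G$ is factor-critical. By Lemma 3.1, each nowhere-zero flow on $G$ over $\mathbb F$ is a faithful evaluation.

Conversely, let $T(z)$ be faithful over $\mathbb F$. Its kernel is spanned by a nowhere-zero vector $x$. As in the proof of Lemma 5.1, $f_e=x_ux_vz_e$ is a full flow. Every edge of $G$ has an end of degree two. If $f_e=0$, then conservation makes the row of $T_G(f)$ at such an end zero. This is impossible because $\mathbf 1$ spans the kernel. Hence $f$ is nowhere-zero. ■

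**Proof of Theorem 1.6:** For *i)*, apply the construction above to $H=K_4$, with vertices $r,v_1,v_2,v_3$ and the star at $r$ as the tree. Then $G$ has 13 vertices. Suppose $T(z)$ is faithful with values in $\{0,1,-1\}$. Define $x$ and $f$ as in the previous proof, with $x_r=1$. Since $f$ is nowhere-zero, every $z_e$ is $\pm1$.

The equation at a vertex of degree two says that $x$ has the same absolute value at its two neighbours. It follows that $x_{v_i}=\pm1$, and then that $x$ is $\pm1$ on the whole 9-cycle through $v_1,v_2,v_3$. So $f$ is $\pm1$ on this cycle. Measured in one direction around the cycle, $f$ is constant on each of the three paths between the $v_i$. Two of these three constants are equal. Conservation at the common end $v_i$ of the two paths forces $f$ to vanish on the third edge at $v_i$, a contradiction.

For *ii)*, let the numbers be $s_1,\ldots,s_k$. Index the rows by $0,\ldots,k$ and the columns by $1,\ldots,k$. Column 1 has $z-s_1$ in row 0 and $-1$ in row 1. For $j\ge2$, column $j$ has $s_1-s_j$ in row 0, the entry $1$ in row 1, and $-1$ in row $j$. All other entries are zero. For every $z$ the rank is $k$, and the left kernel is spanned by $(1,z-s_1,\ldots,z-s_k)$. So all rows are avoidable when $z$ is an indeterminate, but row $j$ is unavoidable when $z=s_j$.

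For *iii)*, let $S$ have rows $a,b,1,\ldots,k$ and columns $1,\ldots,k$. Column $j$ has independent indeterminates $\alpha_j,\beta_j,\gamma_j$ in rows $a,b,j$, and zeros elsewhere. This is a submatrix of the Tutte matrix of a bipartite graph. It has rank $k$ and all its rows are avoidable. Deleting distinct rows $i,j\in\{1,\ldots,k\}$ leaves a square matrix with determinant

$$\pm(\alpha_i\beta_j-\alpha_j\beta_i)\prod_{l\ne i,j}\gamma_l,\tag{12}$$

so $(i,j)$ is not a series-pair of $S$. If an evaluation uses fewer than $\sqrt k$ values, then $(\alpha_i,\beta_i)=(\alpha_j,\beta_j)$ for some $i\ne j$, and (12) vanishes. If the evaluation is also faithful, then rows $i$ and $j$ are avoidable, so they form a series-pair. ■
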